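# A Short Proof of the Asymptotic Expansion of a Semiparametric Distribution Estimator for Episodically Consumed Foods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recalls of a food that is eaten only on some days contain both measurement error and exact zeros. Camirand Lemyre, Carroll and Delaigle (2022) estimated the distribution of usual intake from such data by semiparametric deconvolution. Their main theorem is a pointwise expansion of the estimation error, for a known ordinary smooth error density and a probability of consumption that increases with the latent intake. We give a short, self-contained proof of that theorem, under smoothness, moment and bandwidth conditions implied by theirs. The main step is a deterministic inequality, which controls the estimated parameters through one random norm that involves no bandwidth.

**Some Key Words:** Asymptotic normality; Deconvolution; Empirical characteristic function; Estimating equations; Excess zeros.

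**Short title:** A Short Proof for Deconvolution with Excess Zeros

## 1 Introduction

Nutritional surveys seek the distribution of long-term average, or usual, intake, but record only a few days of eating per person. For foods such as fish or fruit, many of the records are zero, and the others vary widely from day to day. Parametric models for such data were developed by Tooze et al. (2006) and Kipnis et al. (2009). Camirand Lemyre, Carroll and Delaigle (2022), henceforth CCD, left the latent distribution unspecified. They combined a two-parameter model for the probability of consumption with the deconvolution kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990).

The main result of CCD, their Theorem 4.2, concerns a known ordinary smooth error density and an increasing probability of consumption. At a fixed point, it splits the error of their estimator into an asymptotically normal term, an explicit bias, and an almost surely controlled term due to the estimated parameters. The last term is the delicate one. The parameters solve nonlinear equations that contain a deconvolution estimator, and they enter the final estimator through both a weight and a limit of integration.

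We reprove the theorem using three observations.

1. The random error of the estimating equations is bounded, for all bandwidths and all parameter values in a bounded set, through one weighted $L^2$ norm. The almost sure rate of that norm follows from Doob's inequality. This step needs no truncation, covering argument or preliminary proof of consistency.
2. By monotonicity, the function against which the density estimator is integrated is $L^1$-Lipschitz at the true parameter. Neither that function nor the limit of integration has to be linearised.
3. Once the ordinary kernel is subtracted from the deconvolution kernel, the limiting variance follows from dominated convergence on $[-1,1]$. No tail estimate for the integrated kernel is needed.

Several ingredients come from earlier work. Neumann and Reiß (2009) controlled linear functionals through a weighted supremum norm of the empirical characteristic process and its first two derivatives; our norm is an $L^2$ variant of theirs. Passing to the limit in a rescaled deconvolution kernel is the method of Fan (1991). For data without excess zeros, Hall and Lahiri (2008, Theorem 3.8) obtained a normal limit with a variance of the same type, and the multiplier in our third observation appears in their condition (3.1). Söhl and Trabs (2012) treat functionals as averages of deconvolved test functions, as we do, in the root-$n$ regime. Lemma D.2 is a standard grid argument; compare Masry (1993).

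The only earlier proof that we know of is in the supplement to CCD, who describe their arguments as very long. We did not have access to that supplement, so our comparison rests on their description. We use none of their lemmas, and the outside results that we invoke are textbook theorems.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and the Appendix contains the complete proofs.

## 2 Model and data

Let $W_{ij}\geqslant0$ be the intake reported by individual $i=1,\ldots,n$ on day $j=1,\ldots,J$, where $2\leqslant J<\infty$. Each individual has a latent variable $X_i$ with density $f_X$, and the vectors $(X_i,W_{i1},\ldots,W_{iJ})$ are independent and identically distributed. Let $H$ be a known strictly increasing distribution function, and write $H_{\mathbf b}(x)=H(b_0+b_1x)$. Let $\mathfrak h$ be a known continuous increasing bijection from $(0,\infty)$ to $\mathbb R$.

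Given $X_i$, the $W_{ij}$ are independent and $\mathbb P(W_{ij}>0\mid X_i)=H_{\boldsymbol\beta}(X_i)$, where $\boldsymbol\beta=(\beta_0,\beta_1)^T$ is unknown. Given $X_i$ and $W_{ij}>0$, the variable $\mathfrak h(W_{ij})$ has density $f_U(\cdot-X_i)$, where $f_U$ is known and symmetric.

Put $D_{ij}=\mathbb I(W_{ij}>0)$. Let $Y_{ij}=\mathfrak h(W_{ij})$ if $D_{ij}=1$, and $Y_{ij}=0$ otherwise. With $g=f_XH_{\boldsymbol\beta}$ and $q=g*f_U$, we have, whenever the expectations exist,

$$
\mathrm E\{D_{ij}f(Y_{ij})\mid X_i\}=H_{\boldsymbol\beta}(X_i)(f*f_U)(X_i),\qquad \mathrm E\{D_{ij}f(Y_{ij})\}=\int fq. \tag{2.1}
$$

In the notation of CCD, $q=p_{W_+}f_{\widetilde W_{jk}|W_{jk}>0}$. The target is the distribution function $F_T$ of the usual intake

$$
T_i=\mathrm E(W_{ij}\mid X_i)=H_{\boldsymbol\beta}(X_i)\rho(X_i),\qquad \rho=\mathfrak h^{-1}*f_U.
$$

## 3 Methodology

### 3.1 Basic calculations

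Suppose that $\beta_1>0$ and fix $0<t<\sup\rho$. As in CCD, let $x_0=x_{\boldsymbol\beta}(t)$ be the solution of $H_{\boldsymbol\beta}(x)\rho(x)=t$. It exists whenever $\rho$ is finite, since $H_{\boldsymbol\beta}\rho$ then increases continuously from $0$ to $\sup\rho$. Apart from the existence of $x_0$, we shall use only that $\rho$ is positive and nondecreasing.

For $b_1>0$, define

$$
\psi_{\mathbf b}(x)=\mathbb I\{H_{\mathbf b}(x)\rho(x)>t\}/H_{\mathbf b}(x).
$$

Write $\psi=\psi_{\boldsymbol\beta}$ and $w=1/H_{\boldsymbol\beta}$. Then $F_T(t)=1-\int\psi g$. Moreover, $\psi(x)=w(x)\mathbb I(x>x_0)$, so that

$$
\psi(x)=\int\mathbb I(x>a)\,\nu(\mathrm da),\qquad \nu(\mathrm da)=w(x_0)\delta_{x_0}(\mathrm da)+w'(a)\mathbb I(a>x_0)\,\mathrm da. \tag{3.1}
$$

The signed measure $\nu$ is finite because $w$ is monotone and bounded on $[x_0,\infty)$.

### 3.2 The estimator

Write $\phi_f(u)=\int e^{\mathrm iux}f(x)\,\mathrm dx$. When a compactly supported $\phi_f$ is specified first, $f$ denotes its inverse Fourier transform. For a kernel $K$ and a bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$, and let $L_h$ be the real even function with Fourier transform $\lambda_h(u)=\phi_K(hu)/\phi_U(u)$, where $\phi_U=\phi_{f_U}$. CCD estimate $g$ by

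$$
\widehat g(x;h)=\frac1{nJ}\sum_{i,j}D_{ij}L_h(x-Y_{ij}).
$$

Since $L_h*f_U=K_h$, we have $\mathrm E\,\widehat g(\cdot\,;h)=K_h*g$.

Next, let

$$
M(\mathbf b)=\int\binom1xH_{\mathbf b}(x)g(x)\,\mathrm dx,\qquad \widehat{\boldsymbol\theta}=\frac1{nJ(J-1)}\sum_i\sum_{j\ne j'}D_{ij}D_{ij'}\binom1{Y_{ij}}.
$$

Conditional independence and (2.1) give $\mathrm E\,\widehat{\boldsymbol\theta}=M(\boldsymbol\beta)$. Define $\widehat M$ by replacing $g$ in $M$ by $\widehat g(\cdot\,;h_{\boldsymbol\beta})$, where $h_{\boldsymbol\beta}$ is a second bandwidth. The estimators at (3.14) to (3.16) of CCD are given by

$$
\widehat M(\widehat{\boldsymbol\beta})=\widehat{\boldsymbol\theta},\qquad \widehat F_T(t)=1-\int\psi_{\widehat{\boldsymbol\beta}}(x)\,\widehat g(x;h)\,\mathrm dx.
$$

The second formula applies when $\widehat\beta_1>0$. We shall see that almost surely this holds for all large $n$, so the definition in the other case plays no role.

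## 4 Theory

### 4.1 Conditions

We work under the following conditions.

**Assumption R**

(R1) $\phi_U$ is positive and twice continuously differentiable. For some $c_U>0$ and $\alpha>1$, $|u|^\alpha\phi_U(u)\to c_U^{-1}$ and $\phi_U'(u)=O(|u|^{-\alpha-1})$ as $|u|\to\infty$.

(R2) $K$ is real, continuous and symmetric. For some integer $m\geqslant1$, $\phi_K$ has $m+3$ continuous derivatives, is zero outside $(-1,1)$, and equals $1+O(|u|^{m+1})$ near $0$.

(R3) $H'$ is bounded and continuous, and $\int|x|H'(x)\,\mathrm dx<\infty$. For some $c_H>0$ and $\vartheta>1$, $|\phi_{H'}(u)|\leqslant c_H|u|^{-\vartheta}$ for all $u\ne0$.

(R4) $\int y^4q(y)\,\mathrm dy<\infty$.

(R5) The functions $g,g',\ldots,g^{(m)}$ and $xg^{(m)}(x)$ are bounded and continuous, and $\int x^2g(x)\,\mathrm dx<\infty$.

(R6) The bandwidths are nonrandom, $h\to0$, $nh^{2\alpha+1}/\log n\to\infty$, and
$$
r_n\equiv n^{-1/2}h_{\boldsymbol\beta}^{1-\alpha}\log n+h_{\boldsymbol\beta}^{m+1}\to0.
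$$

(R7) $\boldsymbol\beta$ lies in a square $\Theta=[-c_{\boldsymbol\beta},c_{\boldsymbol\beta}]^2$. Almost surely, for all large $n$, $\widehat{\boldsymbol\beta}$ is a solution in $\Theta$ of $\widehat M(\mathbf b)=\widehat{\boldsymbol\theta}$.

Conditions (R1) to (R5) follow, in order, from (A1) to (A5) of CCD. Condition (R6) follows from their (A8), under which each bandwidth $\widetilde h$ satisfies $\widetilde h\to0$ and $n^{1/2}\widetilde h^{\alpha+1/2}/\log n\to\infty$. Condition (R7) follows from their definition of $\widehat{\boldsymbol\beta}$ and the first part of their (A9). Thus every case of their theorem is covered. We do not need their conditions on $H''$, $\phi_{H'}'$ and $\phi_g$, or the identifiability condition in (A9). Note that $q=g*f_U$ is bounded and continuous, by (R5).

### 4.2 Asymptotic expansion

The following result is Theorem 4.2 of CCD, stated under Assumption R.

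**Theorem 4.1.** *In the model of Section 2, assume (R1) to (R7) and $\beta_1>0$. Let $0<t<\sup\rho$ and $x_0=x_{\boldsymbol\beta}(t)$. Then*

$$
\begin{aligned}
\widehat F_T(t)-F_T(t)={}&n^{-1/2}h^{1/2-\alpha}\xi_n+\big(n^{-1/2}h_{\boldsymbol\beta}^{1-\alpha}\log n+h_{\boldsymbol\beta}^{m+1}\big)\zeta_n\\
&+h^{m+1}\frac{\mu_{K,m+1}}{(m+1)!}\Big\{w(x_0)g^{(m)}(x_0)+\int_{x_0}^\infty g^{(m)}w'\Big\}+o(h^{m+1}),
\end{aligned} \tag{4.1}
$$

*where $\mu_{K,m+1}=\int z^{m+1}K(z)\,\mathrm dz$, $\zeta_n=O(1)$ almost surely, and $\xi_n$ converges in distribution to $N(0,\sigma^2)$, with*

$$
\sigma^2=\frac{q(x_0)}{JH_{\boldsymbol\beta}^2(x_0)}\int\mathcal K^2,\qquad \mathcal K(z)=\frac{c_U}\pi\int_0^1u^{\alpha-1}\phi_K(u)\sin(uz)\,\mathrm du.
$$

**Remark 4.2.** *CCD write $\xi(t)+o_{\mathbb P}(1)$, with $\xi(t)$ normal, in place of $\xi_n$. This is a way of expressing convergence in distribution. To recover their form when $\sigma>0$, map $\xi_n$ to an exactly $N(0,\sigma^2)$ variable by the quantile transform, randomised at atoms. The difference is $o_{\mathbb P}(1)$ because the distribution functions converge uniformly. When $\sigma=0$, take $\xi(t)=0$.*

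Let $\widehat F_T^0(t)=1-\int\psi\,\widehat g(\cdot\,;h)$ be the estimator that uses the true $\boldsymbol\beta$. We prove (4.1) term by term, through

$$
\widehat F_T-F_T=(\widehat F_T^0-\mathrm E\widehat F_T^0)+(\widehat F_T-\widehat F_T^0)+(\mathrm E\widehat F_T^0-F_T). \tag{4.2}
$$

In particular, $r_n\zeta_n$ is exactly the second term, so the almost sure bound covers the whole effect of estimating $\boldsymbol\beta$. Sections E, D and B of the Appendix treat the first, second and third terms, respectively.

### 4.3 Estimation of $\boldsymbol\beta$

The second term of (4.2) requires a rate for $\widehat{\boldsymbol\beta}$. Define

$$
e_n(u)=\frac1{nJ}\sum_{i,j}D_{ij}e^{\mathrm iuY_{ij}}-\phi_q(u),\qquad N_n^2=|\widehat{\boldsymbol\theta}-M(\boldsymbol\beta)|^2+\sum_{k=0}^2\int\frac{|e_n^{(k)}(u)|^2}{(1+|u|)^\vartheta}\,\mathrm du.
$$

No bandwidth appears in $N_n$. The next result is proved in Section C.

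**Proposition 4.3.** *Assume (R1) to (R5), $\beta_1>0$ and $\boldsymbol\beta\in\Theta$. There is a nonrandom constant $C$ such that, for every sample, every $h_{\boldsymbol\beta}\in(0,1]$ and every solution $\widehat{\boldsymbol\beta}\in\Theta$ of $\widehat M(\mathbf b)=\widehat{\boldsymbol\theta}$,*

$$
|\widehat{\boldsymbol\beta}-\boldsymbol\beta|\leqslant C\big(h_{\boldsymbol\beta}^{1-\alpha}N_n+h_{\boldsymbol\beta}^{m+1}\big).
$$

*Moreover, $N_n=O(n^{-1/2}\log n)$ almost surely.*

## Appendix: Proofs

### A Preliminaries

Bandwidths lie in $(0,1]$. The letter $C$ denotes constants that do not depend on $n$, the bandwidths, the data or $\mathbf b$.

If $\phi_f$ is continuously differentiable and compactly supported, the Cauchy–Schwarz inequality and Plancherel's identity give the classical bound

$$
\|f\|_1\leqslant\Big\{\pi\int(1+x^2)|f(x)|^2\,\mathrm dx\Big\}^{1/2}\leqslant\|\phi_f\|_2+\|\phi_f'\|_2. \tag{A.1}
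$$

Applying it to $x^kK(x)$ and $x^kL_h(x)$ shows that $(1+|x|)^{m+2}K(x)$ and $(1+|x|)L_h(x)$ are integrable. In particular, the integrals in Section 3.2 exist. By (R2), $\int K=1$ and the moments of $K$ of orders $1,\ldots,m$ vanish.

By (R1), $|(1/\phi_U)'(u)|\leqslant C(1+|u|)^{\alpha-1}$. Hence

$$
|1/\phi_U(u)-1|\leqslant C|u|(1+|u|)^{\alpha-1}, \tag{A.2}
$$

and (R1) and (R2) give

$$
|\lambda_h(u)|+|\lambda_h'(u)|\leqslant C(1+|u|)^\alpha\,\mathbb I(|u|\leqslant1/h),\qquad \sup_{|u|\leqslant2}|\lambda_h''(u)|\leqslant C. \tag{A.3}
$$

### B The bias

**Lemma B.1.** *For $k=0,1$, let $B_k(a)=\int_a^\infty x^k(K_h*g-g)(x)\,\mathrm dx$. Then $\sup_a|B_k(a)|\leqslant Ch^{m+1}$. For each $a$, as $h\to0$,*

$$
h^{-m-1}B_0(a)\to-\mu_{K,m+1}\,g^{(m)}(a)/(m+1)!.
$$

*Proof.* Put $\Gamma_k(s)=\int_{a+s}^\infty(y-s)^kg(y)\,\mathrm dy$, so that $B_k(a)=\int K(z)\{\Gamma_k(hz)-\Gamma_k(0)\}\,\mathrm dz$. We have $\Gamma_0'(s)=-g(a+s)$ and $\Gamma_1'(s)=-ag(a+s)-\Gamma_0(s)$. Therefore

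$$
\Gamma_0^{(m+1)}(s)=-g^{(m)}(a+s),\qquad \Gamma_1^{(m+1)}(s)=g^{(m-1)}(a+s)-ag^{(m)}(a+s).
$$

By (R5) and $|a|\leqslant|a+s|+|s|$, both are bounded by $C(1+|s|)$, uniformly in $a$. Taylor's formula and the vanishing moments of $K$ give

$$
B_k(a)=\frac{h^{m+1}}{m!}\int z^{m+1}K(z)\int_0^1(1-v)^m\,\Gamma_k^{(m+1)}(vhz)\,\mathrm dv\,\mathrm dz.
$$

This yields the bound and, by dominated convergence, the limit. ∎

By (3.1), the lemma and dominated convergence,

$$
\mathrm E\widehat F_T^0(t)-F_T(t)=-\int B_0\,\mathrm d\nu=h^{m+1}\frac{\mu_{K,m+1}}{(m+1)!}\int g^{(m)}\,\mathrm d\nu+o(h^{m+1}). \tag{B.1}
$$

This is the second line of (4.1).

### C Proof of Proposition 4.3

In this section we write $h$ for $h_{\boldsymbol\beta}$.

*Step 1: the estimating equations.* We show that

$$
\sup_{\mathbf b\in\Theta}|\widehat M(\mathbf b)-M(\mathbf b)|\leqslant C(h^{1-\alpha}N_n+h^{m+1}). \tag{C.1}
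$$

Fix $k\in\{0,1\}$, and let $S$ have distribution function $H$. Then $H_{\mathbf b}(x)=\mathbb P(S\leqslant b_0+b_1x)$ is an average of indicators of intervals in $x$. Lemma B.1 therefore gives

$$
\Big|\int x^kH_{\mathbf b}(x)(K_h*g-g)(x)\,\mathrm dx\Big|\leqslant2\sup_a|B_k(a)|\leqslant Ch^{m+1}.
$$

It remains to bound $\int H_{\mathbf b}f$, where

$$
f(x)=x^k\{\widehat g(x;h)-K_h*g(x)\},\qquad \phi_f=(-\mathrm i)^k(\lambda_he_n)^{(k)}.
$$

Take a fixed smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Write $f=f_0+f_1'$, where

$$
\phi_{f_0}=\chi\phi_f,\qquad \phi_{f_1}(u)=\mathrm iu^{-1}\{1-\chi(u)\}\phi_f(u).
$$

By (A.1) and (A.3), $|\int H_{\mathbf b}f_0|\leqslant\|f_0\|_1\leqslant CN_n$. By (A.3) and $\alpha>1$,

$$
|\phi_{f_1}(u)|\leqslant Ch^{1-\alpha}\{|e_n(u)|+|e_n'(u)|\}\,\mathbb I(|u|\geqslant1).
$$

Also $|\phi_{H_{\mathbf b}'}(u)|\leqslant C|u|^{-\vartheta}$ on $\Theta$, since the left side equals $|\phi_{H'}(u/b_1)|$ if $b_1\ne0$ and is zero otherwise. Now $f_1'$ is integrable by (A.1), and $f_1$ vanishes at infinity. Integration by parts and Fubini's theorem give

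$$
\Big|\int H_{\mathbf b}f_1'\Big|=\Big|\int H_{\mathbf b}'f_1\Big|\leqslant\int|\phi_{H_{\mathbf b}'}\phi_{f_1}|\leqslant Ch^{1-\alpha}\int\frac{|e_n(u)|+|e_n'(u)|}{(1+|u|)^\vartheta}\,\mathrm du.
$$

Since $\vartheta>1$, the last integral is at most $CN_n$ by the Cauchy–Schwarz inequality. This proves (C.1).

*Step 2: inversion.* We use the monotonicity familiar from the score equations of generalised linear models. By (R3) and (R5), $M$ has the continuous, positive semidefinite derivative

$$
\dot M(\mathbf b)=\int\begin{pmatrix}1&x\\x&x^2\end{pmatrix}H'(b_0+b_1x)g(x)\,\mathrm dx.
$$

The function $g$ is positive on some interval, and $H_{\boldsymbol\beta}$ is strictly increasing. Thus $H'(\beta_0+\beta_1x)g(x)>0$ on a set of positive measure, and $\dot M(\boldsymbol\beta)$ is positive definite.

It follows that $Q(\mathbf b)=\int_0^1\dot M\{\boldsymbol\beta+s(\mathbf b-\boldsymbol\beta)\}\,\mathrm ds$ is positive definite for every $\mathbf b$. By continuity, $Q^{-1}$ is bounded on $\Theta$. The inequality in the proposition now follows from (C.1) and

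$$
Q(\widehat{\boldsymbol\beta})(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=M(\widehat{\boldsymbol\beta})-M(\boldsymbol\beta)=\{M(\widehat{\boldsymbol\beta})-\widehat M(\widehat{\boldsymbol\beta})\}+\{\widehat{\boldsymbol\theta}-M(\boldsymbol\beta)\}.
$$

*Step 3: the size of $N_n$.* Each of $n\{\widehat{\boldsymbol\theta}-M(\boldsymbol\beta)\}$ and $ne_n^{(k)}(u)$, $k\leqslant2$, is the $n$th partial sum of a sequence of independent centred terms. By (R4), the second moments of these terms are bounded uniformly in $u$. Hence $n^2N_n^2$ is a nonnegative submartingale with mean at most $Cn$. Doob's maximal inequality gives

$$
\mathbb P\Big(\max_{n\leqslant2^\ell}nN_n>\ell\,2^{\ell/2}\Big)\leqslant C\ell^{-2}.
$$

Applying the Borel–Cantelli lemma and taking $2^{\ell-1}<n\leqslant2^\ell$, we obtain $N_n=O(n^{-1/2}\log n)$ almost surely. ∎

### D The effect of estimating $\boldsymbol\beta$

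**Lemma D.1.** *For $\mathbf b$ in a neighbourhood of $\boldsymbol\beta$, $\|\psi_{\mathbf b}-\psi\|_1\leqslant C|\mathbf b-\boldsymbol\beta|$.*

*Proof.* Define $x_1$ by $b_0+b_1x_1=\beta_0+\beta_1x_0$. Then $|x_1-x_0|\leqslant C|\mathbf b-\boldsymbol\beta|$ and $H_{\mathbf b}(x_1)\rho(x_0)=t$. By monotonicity, the indicators in $\psi_{\mathbf b}$ and $\psi$ both equal $0$ for $x<\min(x_0,x_1)$, and both equal $1$ for $x>\max(x_0,x_1)$. For $x\geqslant\min(x_0,x_1)$, the functions $H_{\mathbf b}$ and $H_{\boldsymbol\beta}$ are uniformly bounded away from zero. Thus

$$
\|\psi_{\mathbf b}-\psi\|_1\leqslant C|x_1-x_0|+C\|H_{\mathbf b}-H_{\boldsymbol\beta}\|_1.
$$

If $S$ has distribution function $H$, then $(S-b_0)/b_1$ has distribution function $H_{\mathbf b}$. Since $\mathrm E|S|<\infty$,

$$
\|H_{\mathbf b}-H_{\boldsymbol\beta}\|_1\leqslant\mathrm E\Big|\frac{S-b_0}{b_1}-\frac{S-\beta_0}{\beta_1}\Big|\leqslant C|\mathbf b-\boldsymbol\beta|.\qquad∎
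$$

**Lemma D.2.** *Almost surely, $\|\widehat g(\cdot\,;h)\|_\infty=O(1)$.*

*Proof.* By (A.3), Fourier inversion, Plancherel's identity and $\alpha>1$,

$$
\|L_h\|_\infty+\|L_h'\|_\infty+\sup_x|xL_h(x)|+\|L_h\|_2^2\leqslant Ch^{-2\alpha-1}=o(n/\log n). \tag{D.1}
$$

Since $q$ is bounded, $\widehat g(x;h)$ is an average of $n$ independent terms whose absolute values and variances are at most $Ch^{-2\alpha-1}$. By Bernstein's inequality, for large $n$ and all $x$,

$$
\mathbb P\{|\widehat g(x;h)-K_h*g(x)|>1\}\leqslant2\exp(-nh^{2\alpha+1}/C)\leqslant2n^{-4}.
$$

By the Borel–Cantelli lemma, almost surely for large $n$, we have $|\widehat g|\leqslant1+\|K\|_1\|g\|_\infty$ at all $4n^2+1$ multiples of $1/n$ in $[-2n,2n]$. As $\|\widehat g\,'\|_\infty=o(n)$ by (D.1), $\widehat g$ is uniformly bounded on that interval.

Since $\mathrm E|Y_{ij}|<\infty$, almost surely $\max_{i\leqslant n,\,j\leqslant J}|Y_{ij}|\leqslant n$ for large $n$. For $|x|>2n$, (D.1) then gives $|\widehat g(x;h)|\leqslant n^{-1}\sup_y|yL_h(y)|=o(1)$. ∎

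By Proposition 4.3, (R6) and (R7), $|\widehat{\boldsymbol\beta}-\boldsymbol\beta|=O(r_n)\to0$ almost surely. In particular, $\widehat\beta_1>0$ for large $n$, and the two lemmas give

$$
|\widehat F_T(t)-\widehat F_T^0(t)|\leqslant\|\psi_{\widehat{\boldsymbol\beta}}-\psi\|_1\,\|\widehat g(\cdot\,;h)\|_\infty=O(r_n)\quad\text{almost surely}. \tag{D.2}
$$

### E The normal term and proof of Theorem 4.1

Put $A_{ij}=h^{\alpha-1/2}D_{ij}(L_h*\psi)(Y_{ij})$ and $\bar A_i=J^{-1}\sum_jA_{ij}$. Since $L_h$ is even,

$$
\widehat F_T^0(t)-\mathrm E\widehat F_T^0(t)=n^{-1/2}h^{1/2-\alpha}\xi_n,\qquad \xi_n=-n^{-1/2}\sum_{i=1}^n(\bar A_i-\mathrm E\bar A_i). \tag{E.1}
$$

*Step 1: the limiting kernel.* Define $R_h$ by

$$
\phi_{R_h}(u)=\mathrm iu^{-1}h^\alpha\{1/\phi_U(u/h)-1\}\phi_K(u).
$$

This transform is supported in $[-1,1]$, where by (A.2) it is bounded by $C(h+|u|)^{\alpha-1}\leqslant C$. By (R1), for $u\ne0$ it converges to $\mathrm ic_Uu^{-1}|u|^\alpha\phi_K(u)$, whose inverse transform is $\mathcal K$.

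The function $h^{-\alpha}R_h(\cdot/h)$ has derivative $L_h-K_h$ and vanishes at infinity. Hence (3.1) gives

$$
V_h(z)\equiv h^\alpha\{(L_h-K_h)*\psi\}(x_0+hz)=\int R_h\Big(z-\frac{a-x_0}h\Big)\,\nu(\mathrm da).
$$

Thus $V_h$ is the inverse transform of

$$
\phi_{R_h}(u)\Big\{w(x_0)+\int_{x_0}^\infty e^{\mathrm iu(a-x_0)/h}w'(a)\,\mathrm da\Big\}.
$$

The factor in braces is bounded, and for $u\ne0$ it tends to $w(x_0)$ by the Riemann–Lebesgue lemma. Therefore $\|V_h\|_\infty\leqslant C$. By dominated convergence on $[-1,1]$ and Plancherel's identity, $V_h\to w(x_0)\mathcal K$ in $L^2$.

*Step 2: the variance.* Since $\|K_h*\psi\|_\infty\leqslant C$,

$$
A_{ij}=h^{-1/2}D_{ij}V_h\{(Y_{ij}-x_0)/h\}+O(h^{\alpha-1/2}), \tag{E.2}
$$

with a nonrandom bound on the remainder. As $q$ is bounded and continuous, (2.1) shows that the first term has second moment

$$
\int V_h^2(z)q(x_0+hz)\,\mathrm dz\to q(x_0)w^2(x_0)\int\mathcal K^2=J\sigma^2.
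$$

Hence $\mathrm EA_{ij}^2\to J\sigma^2$. By (2.1) and $L_h*f_U=K_h$,

$$
|\mathrm E(A_{ij}\mid X_i)|=h^{\alpha-1/2}H_{\boldsymbol\beta}(X_i)\,|(K_h*\psi)(X_i)|\leqslant Ch^{\alpha-1/2}.
$$

So $\mathrm EA_{ij}\to0$ and, by conditional independence, $\mathrm E(A_{ij}A_{ij'})\to0$ for $j\ne j'$. It follows that $\operatorname{var}(\bar A_i)\to\sigma^2$.

*Step 3: conclusion.* By (E.2), the independent summands of $\xi_n$ are bounded by $C(nh)^{-1/2}$, which tends to zero by (R6). Lindeberg's condition therefore holds, and $\xi_n$ converges in distribution to $N(0,\sigma^2)$. When $\sigma=0$, this follows directly from Chebyshev's inequality.

Substituting (E.1), (D.2) and (B.1) into (4.2) proves Theorem 4.1. ∎
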